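\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Js}{J_{st}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}

\begin{document}

\title{The cost of Gaussian smoothing in the\\ Fisher information central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein matrices bound the standardised Fisher information of a normalised sum once it has been perturbed by Gaussian noise. We determine how much of this information the perturbation destroys. Consider i.i.d.\ isotropic non-Gaussian random vectors, some partial sum of which has finite Fisher information. For rational $t\in(0,1)$, replacing a proportion $1-t$ of the summands by Gaussian vectors divides the standardised Fisher information by a factor which is asymptotically between $1/t$ and $1/t^2$. Both constants are attained, and no moment beyond the second is needed. For such sums it follows that Fisher information, relative entropy, squared Wasserstein distance and the gap between linear and optimal estimation have the same polynomial rates of convergence. The proof rests on a localised integration by parts formula, which also gives a non-asymptotic inequality for sums of three independent vectors, with a constant free of the dimension.
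\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent copies of a centered isotropic random vector in $\R^d$, and let $Z$ be an independent standard Gaussian vector. Set $W_n=n^{-1/2}\sum_{i\le n}X_i$ and $W_n^{(t)}=\sqrt t\,W_n+\sqrt{1-t}\,Z$. Nourdin, Peccati and Swan \cite{NPS} represent the score of $W_n^{(t)}$ through a Stein matrix, and so bound the \emph{standardised Fisher information} $\Js(W_n^{(t)})$. They observe that, by Cram\'er's theorem, $W_n$ converges to $Z$ exactly when $W_n^{(1/2)}$ does. This leaves a question which does not seem to have been raised: \emph{does the rate of convergence of the perturbed sum determine that of the sum itself?}

We show that it does, provided the noise is counted as extra summands. If $1\le j<k$ are integers and $t=j/k$, then $W_{jn}^{(t)}$ is $W_{kn}$ with a proportion $1-t$ of its summands replaced by Gaussian vectors. Our main result (Theorem \ref{thm:main}) states that
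\begin{equation}\label{eq:main}
\frac1t\le\liminf_{n\to\infty}\frac{\Js(W_{kn})}{\Js(W_{jn}^{(t)})}
\le\limsup_{n\to\infty}\frac{\Js(W_{kn})}{\Js(W_{jn}^{(t)})}\le\frac1{t^2}
\end{equation}
whenever $X_1$ is not Gaussian and $\Js(W_{n_0})<\infty$ for some $n_0$. Without these two assumptions the ratio is undefined or infinite. Both constants are attained. The change of sample size is needed, since $\Js(W_n)/\Js(W_n^{(t)})$ can be unbounded.

The perturbed sum is controlled by much weaker distances than $\Js$. Write $D$ for the relative entropy and $\W$ for the quadratic Wasserstein distance, both with respect to $Z$. The Talagrand and logarithmic Sobolev inequalities give $\W^2\le2D\le\Js$. Under the same two assumptions, (\ref{eq:main}) reverses this chain:
\[
\Js(W_{2n})\le(8+o(1))\,D(W_n),\qquad \Js(W_{2n})\le(24+o(1))\,\W^2(W_n).
\]
With other constants, $2n$ can be replaced by $\lceil\alpha n\rceil$ for any $\alpha>1$, but not by $n$. The $o(1)$ terms depend on the law of $X_1$. We also prove an inequality which is uniform in the law and in the dimension (Theorem \ref{thm:three}). It implies $\Js(W_6)\le C(1+\Js(X_1))^2\W^2(X_1)$ with $C$ universal.

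Earlier rates were obtained for each distance in turn, under additional hypotheses. Under a Poincar\'e inequality, the order $1/n$ for Fisher information and entropy is due to \cite{JB,ABBN} when $d=1$; see \cite{DWX,Maitre} for arbitrary $d$. Stein matrices are used in \cite{LNP,CFP}, and the Fisher information bound in \cite{CFP} retains the Gaussian noise. Under moment assumptions, Bobkov, Chistyakov and G\"otze expand the entropy \cite{BCGent} and, for $d=1$, the Fisher information \cite{BCG}. They point out the analogy between the two expansions. Wasserstein bounds are derived from entropy in \cite{Bobkov}, and from the Fisher information of the perturbed sum in \cite{Bonis}. The closest general comparison is the HWI inequality $D\le\W\sqrt{\Js}$ of \cite{OV}, which needs a separate bound on $\Js$. We know of no earlier result that recovers the rate of $\Js(W_n)$ from a weaker distance under second moments only.

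Two ideas are borrowed. As in \cite{NPS} and in the variational formula of \cite{BBN}, we move a derivative from one summand to another by integrating by parts. As in Hall's leading term approach to the Kolmogorov distance \cite{Hall}, we measure errors against a sequence built from the law of a single summand.

Section \ref{sec:def} gathers definitions and preliminary estimates, and Section \ref{sec:rep} contains the representation formulae. Sums of three vectors are treated in Section \ref{sec:three}. We prove (\ref{eq:main}) in Section \ref{sec:main} and draw its consequences in Section \ref{sec:mmse}. Section \ref{sec:sharp} deals with sharpness.

\section{Score and Gaussian perturbation}\label{sec:def}

The random vectors $X,Y,X_i$ are always centered and isotropic. We denote by $\gamma$ the law of $Z$, and \emph{densities are taken with respect to $\gamma$}. We write $X^{(t)}=\sqrt t\,X+\sqrt{1-t}\,Z$, so that $(X^{(s)})^{(t)}$ has the law of $X^{(st)}$.

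\begin{definition}
Let $X$ have density $f$. We say that $X$ \emph{has a score} if $\sqrt f$ belongs to the Sobolev space $W^{1,2}(\gamma)$. Its \emph{relative score} is then $r_X=\nabla f/f$, so that the usual score is $\rho_X(x)=r_X(x)-x$. We set
\[
\Js(X)=E|r_X(X)|^2=4\int|\nabla\sqrt f|^2d\gamma,\qquad
D(X)=\int f\log f\,d\gamma,\qquad H^2(X)=\int(\sqrt f-1)^2d\gamma ,
\]
with $\Js(X)=\infty$ if $X$ has no score. Finally, $\W^2(X)$ is the infimum of $E|X-Z|^2$ over all couplings.
\end{definition}

We use the following standard facts (see \cite{BGL}). The logarithmic Sobolev inequality reads ${\rm Ent}_\gamma(\psi^2)\le2\int|\nabla\psi|^2d\gamma$. One has
\begin{equation}\label{eq:chain}
H^2\le D,\qquad \W^2\le2D\le\Js,\qquad \Big(\int|f-1|\,d\gamma\Big)^2\le2D .
\end{equation}
For a probability measure $\nu$ and a unit vector $\theta$, the variational formula for entropy gives
\begin{equation}\label{eq:DV}
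\Big|\int v\,d\nu\Big|^2\le2D(\nu\|\gamma),\qquad
\int(\theta\cdot v)^2d\nu\le4D(\nu\|\gamma)+2,\qquad
\int|v|^2d\nu\le4D(\nu\|\gamma)+2d .
\end{equation}
Gaussian integration by parts and Cauchy--Schwarz give
\begin{equation}\label{eq:unc}
\int(\theta\cdot v)^2\psi^2d\gamma\le2\int\psi^2d\gamma+4\int(\theta\cdot\nabla\psi)^2d\gamma .
\end{equation}
For independent $X$ and $Y$, the value of $\Js$ at $\sqrt tX+\sqrt{1-t}Y$ is at most $t\Js(X)+(1-t)\Js(Y)$. The same holds for $\W^2$, while the value of $H^2$ is at most $H^2(X)+H^2(Y)$.

Suppose that $W_n$ has a score and that $N\ge n$. The projection formula for scores and exchangeability show that $E[r_{W_n}(W_n)\,|\,W_N]=\sqrt{n/N}\,r_{W_N}(W_N)$. In particular,
\begin{equation}\label{eq:mono}
\Js(W_N)\le(N/n)\,\Js(W_n).
\end{equation}

Given $t\in(0,1)$, we use on $\R^d\times\R^d$ the orthogonal coordinates
\[
w=\sqrt t\,x+\sqrt{1-t}\,y,\qquad v=\sqrt{1-t}\,x-\sqrt t\,y .
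\]
We write $\langle F\rangle(w)$ for the integral of $F(x,y)$ against $\gamma(dv)$ with $w$ fixed. If $X$ has density $f=f(x)$, then $X^{(t)}$ has density $q=\langle f\rangle$, and
\begin{equation}\label{eq:gradq}
\nabla q=\sqrt{t/(1-t)}\,\langle vf\rangle .
\end{equation}
The next lemma contains classical smoothing estimates.

\begin{lemma}\label{lem:smooth}
For $0<t<1$,
\[
\Js(X^{(t)})\le\frac{2t}{1-t}D(X),\qquad D(X^{(t)})\le\frac{t}{2(1-t)}\W^2(X),\qquad
\Js(X^{(t)})\le\frac{t}{(1-\sqrt t)^2}\W^2(X).
\]
\end{lemma}
\begin{proof}
Let $V=\sqrt{1-t}X-\sqrt tZ$. The pair $(X^{(t)},V)$ is an orthogonal image of $(X,Z)$. By the chain rule,
\begin{equation}\label{eq:cr}
E\big[D(P_{V|X^{(t)}}\|\gamma)\big]\le D(X).
\end{equation}
The first bound follows from (\ref{eq:gradq}) and (\ref{eq:DV}). The second is the joint convexity of relative entropy, applied to a coupling of $X$ and $Z$. For the third, apply the first two with $\sqrt t$ in place of $t$.
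\end{proof}

Put $\ell(u)=u\log(e/u)$. This function is increasing, concave and subadditive on $[0,1]$. We shall need to know how often a density is far from $1$.

\begin{lemma}\label{lem:level}
Let $0<\eta\le1$. The constants $C_\eta$ below depend only on $\eta$.

(a) Let $X$ have density $f$ and put $\pi=P(|f(X)-1|>\eta)$. On $\{|f-1|>\eta\}$ one has $1+f\le C_\eta(\sqrt f-1)^2$. Moreover, $\pi\le C_\eta H^2(X)$ and $\ell(\pi)\le C_\eta\Js(X)$.

(b) Let $X_1,X_2,X_3$ be independent with densities $f_i$, and let $t_1+t_2+t_3=1$ with $t_i\le2/5$. The density $h$ of $\sum_i\sqrt{t_i}X_i$ satisfies
\[
\gamma(h<1-\eta)\le C_\eta\Big(\sum_iH^2(X_i)\Big)^{11/5}.
\]
\end{lemma}
\begin{proof}
(a) Let $\psi=(|\sqrt f-1|-\eta/6)_+$. If $|f-1|>\eta$ then $|\sqrt f-1|>\eta/3$, so that $1+f\le C_\eta\psi^2$. This gives the first two claims. Let $A=\{\psi>0\}$, so that $\gamma(A)\le36H^2(X)/\eta^2$. By Jensen's inequality and the logarithmic Sobolev inequality,
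\[
\log(1/\gamma(A))\int\psi^2d\gamma\le{\rm Ent}_\gamma(\psi^2)\le\Js(X)/2 .
\]
Hence $K=C_\eta\Js(X)$, with $C_\eta$ large enough, satisfies $\pi\le K$ and $\pi\log(1/K)\le K$. Thus $\ell(\pi)=\pi+\pi\log(1/K)+\pi\log(K/\pi)\le3K$.

(b) Let $Z_1,Z_2,Z_3$ be independent standard Gaussian vectors and $G=\sum_i\sqrt{t_i}Z_i$. Then $h(G)=E[\prod_if_i(Z_i)\,|\,G]$. With $A_i=\{f_i<1-\eta/6\}$,
\[
1-\prod_if_i\le\sum_i(1-f_i)_+\le\eta/2+\sum_i\one_{A_i}.
\]
So $h(G)<1-\eta$ forces one of the variables $u_i=P(Z_i\in A_i\,|\,G)$ to exceed $\eta/6$. Since $t_i\le(5-1)/(11-1)$, Nelson's hypercontractive inequality \cite{BGL} gives $E[u_i^{11}]\le\gamma(A_i)^{11/5}$. We conclude with Markov's inequality and $\gamma(A_i)\le C_\eta H^2(X_i)$.
\end{proof}

What matters in (b) is that the exponent is larger than $2$.

\section{Representation formulae}\label{sec:rep}

In this section $X$ and $Y$ are independent, with scores and with densities $f=f(x)$ and $g=g(y)$. Let $W=\sqrt tX+\sqrt{1-t}Y$ and $V=\sqrt{1-t}X-\sqrt tY$. Put
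\[
h=\langle fg\rangle,\qquad q=\langle f\rangle,\qquad m=\langle g\nabla f\rangle,\qquad m_0=\langle\nabla f\rangle=\nabla q/\sqrt t .
\]
Then $W$ has density $h$, and $E[r_X(X)\,|\,W]=(m/h)(W)$. We read $m/h$ and $m/\sqrt h$ as $0$ where $h=0$. The functions $q$ and $m_0$ are what $h$ and $m$ become when $Y$ is replaced by $Z$.

\begin{lemma}\label{lem:compare}
There is a function $\mathcal E\ge0$ such that
\[
|m-m_0|\le\mathcal E\,(\sqrt h+\sqrt q),\qquad \int\mathcal E^2d\gamma=\Js(X)H^2(Y).
\]
\end{lemma}
\begin{proof}
Write $(g-1)\nabla f=r_X\sqrt f(\sqrt g-1)\,(\sqrt{fg}+\sqrt f)$. Apply Cauchy--Schwarz in $v$, with $\mathcal E^2=\langle|r_X|^2f(\sqrt g-1)^2\rangle$.
\end{proof}

This lemma compares the two conditional scores wherever $h$ and $q$ are comparable. It is of no use where $h$ is much smaller than $q$. There we shall exchange the score of $X$ for that of $Y$, but only for selected values of $X$.

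\begin{lemma}[Localised integration by parts]\label{lem:ibp}
Let $\lambda:\R^d\to\R$ be smooth and bounded, with bounded gradient. Then
\[
E[r_X(X)\,|\,W]=E\Big[(1-\lambda(X))\,r_X(X)+\sqrt{\tfrac t{1-t}}\,\lambda(X)\,r_Y(Y)-\nabla\lambda(X)+\frac{\lambda(X)V}{\sqrt{1-t}}\,\Big|\,W\Big].
\]
\end{lemma}
\begin{proof}
The function $F=\lambda(x)f(x)g(y)$ belongs to $W^{1,1}(\gamma\otimes\gamma)$, and $|v|F$ is integrable. Hence $\langle\nabla_vF\rangle=\langle vF\rangle$ for almost every $w$. Since $\nabla_v=\sqrt{1-t}\,\nabla_x-\sqrt t\,\nabla_y$, this reads
\[
\sqrt{1-t}\,\langle(\nabla\lambda+\lambda r_X)fg\rangle-\sqrt t\,\langle\lambda r_Yfg\rangle=\langle v\lambda fg\rangle .
\]
Divide by $\sqrt{1-t}\,h$ and rearrange.
\end{proof}

For a Borel set $B\subset\R^d$, define
\[
\beta(B)=\int_Bq\,d\gamma,\qquad\Theta(B)=\int_B\ \sup_{|\theta|=1}\langle(\theta\cdot v)^2f\rangle\,d\gamma .
\]
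Neither quantity involves $Y$. By (\ref{eq:gradq}) and Cauchy--Schwarz,
\begin{equation}\label{eq:small0}
\int_B\frac{|m_0|^2}{q}\,d\gamma\le\frac{\Theta(B)}{1-t}.
\end{equation}
The following is the counterpart of (\ref{eq:small0}) for non-Gaussian noise.

\begin{prop}\label{prop:small}
Let $\varepsilon>0$ satisfy $\varepsilon\ge H^2(Y)$, and write $\beta=\beta(B)$. Then, with $C_t$ depending only on $t$,
\[
\int_B\frac{|m|^2}{h}\,d\gamma\le C_t\Big(\varepsilon\Js(X)+\frac\beta\varepsilon\Js(Y)+\ell(\beta)+\Theta(B)\Big).
\]
\end{prop}
\begin{proof}
We may assume $\gamma(B)>0$. Let $\kappa(x)=P(\sqrt tx+\sqrt{1-t}Z\in B)$, so that $E[\kappa(X)]=\beta$. Since $g\le2+2(\sqrt g-1)^2$,
\begin{equation}\label{eq:kappa}
P(W\in B\,|\,X)\le2(\kappa(X)+\varepsilon).
\end{equation}
Next, $\nabla\kappa(x)=\sqrt{t/(1-t)}\,E[Z\one_B(\sqrt tx+\sqrt{1-t}Z)]$. Applying (\ref{eq:DV}) to the law of $Z$ conditioned on this event, we get $|\nabla\kappa|^2\le C_t\kappa^2\log(1/\kappa)$.

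Choose $\lambda=\kappa/(\kappa+\varepsilon)$. Then
\begin{equation}\label{eq:lambda}
(1-\lambda)^2(\kappa+\varepsilon)\le\varepsilon,\qquad\lambda^2\le\frac\kappa\varepsilon,\qquad
|\nabla\lambda|^2(\kappa+\varepsilon)\le\frac{|\nabla\kappa|^2}{\kappa}\le C_t\,\ell(\kappa).
\end{equation}
By concavity, $E[\ell(\kappa(X))]\le\ell(\beta)$. We bound in turn the four terms of Lemma \ref{lem:ibp} on the event $\{W\in B\}$. For the first three, Jensen's inequality, (\ref{eq:kappa}) and (\ref{eq:lambda}) give
\begin{align*}
E\big[(1-\lambda(X))^2|r_X(X)|^2\,\one_B(W)\big]&\le2\varepsilon\Js(X),\\
E\big[\lambda(X)^2|r_Y(Y)|^2\big]&\le(\beta/\varepsilon)\Js(Y),\\
E\big[|\nabla\lambda(X)|^2\,\one_B(W)\big]&\le C_t\,\ell(\beta).
\end{align*}
For the fourth, put $\psi=\lambda\sqrt f(\sqrt g-1)$, so that $\lambda^2fg\le2f+2\psi^2$. By Cauchy--Schwarz, and then (\ref{eq:unc}) for each fixed $w$,
\begin{align*}
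E\big[|E[\lambda(X)V\,|\,W]|^2\,\one_B(W)\big]
&\le\int_B\sup_{|\theta|=1}\langle(\theta\cdot v)^2\lambda^2fg\rangle\,d\gamma\\
&\le2\Theta(B)+\iint\big(4\psi^2+8|\nabla_x\psi|^2+8|\nabla_y\psi|^2\big)\,d\gamma\,d\gamma .
\end{align*}
Using (\ref{eq:lambda}) again, we find
\[
\iint\psi^2\le\beta,\qquad
\iint|\nabla_x\psi|^2\le2\varepsilon E|\nabla\lambda(X)|^2+\tfrac\varepsilon2\Js(X),\qquad
\iint|\nabla_y\psi|^2\le\tfrac{\beta}{4\varepsilon}\Js(Y).
\]
Since $\beta\le\ell(\beta)$ and $\varepsilon E|\nabla\lambda(X)|^2\le C_t\ell(\beta)$, the claim follows.
\end{proof}

We have two estimates on $\Theta$. The first is free of the dimension, but involves a less noisy version of $X$.

\begin{lemma}\label{lem:theta}
Write $\beta=\beta(B)$.

(a) For $t<s<1$, one has $\Theta(B)\le\frac{1-t}{s-t}\big(2\beta+4D(X^{(s)})\big)$.

(b) One has $\Theta(B)\le C_{t,d}\big(\ell(\beta)+\int_B|w|^2q\,d\gamma\big)$.
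\end{lemma}
\begin{proof}
(a) Let $u=t/s$. With independent standard Gaussian vectors $Z_1,Z_2$, realise
\[
X^{(s)}=\sqrt sX+\sqrt{1-s}Z_1,\qquad X^{(t)}=\sqrt uX^{(s)}+\sqrt{1-u}Z_2=\sqrt tX+\sqrt{1-t}Z .
\]
Let $V_0=\sqrt{1-t}X-\sqrt tZ$ and $V_1=\sqrt{1-u}X^{(s)}-\sqrt uZ_2$. As linear combinations of $(X,Z_1,Z_2)$, both are orthogonal to $X^{(t)}$. Hence $V_1=cV_0+\sqrt{1-c^2}Z'$, with $Z'$ standard Gaussian and independent of $(X,Z)$. Comparing the coefficients of $X$ gives $c^2=(s-t)/(1-t)$. For every unit vector $\theta$, (\ref{eq:DV}) yields
\[
c^2E[(\theta\cdot V_0)^2\,|\,X^{(t)}]\le E[(\theta\cdot V_1)^2\,|\,X^{(t)}]\le2+4D(P_{V_1|X^{(t)}}\|\gamma).
\]
Take the supremum in $\theta$, integrate over $\{X^{(t)}\in B\}$, and apply (\ref{eq:cr}) to $X^{(s)}$.

(b) We have $|v|^2\le\frac2t(|w|^2+|y|^2)$. By (\ref{eq:DV}),
\begin{equation}\label{eq:event}
E[|Z|^2\one_A]\le C_d\,\ell(P(A))\quad\text{for every event }A.
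\end{equation}
Apply this to $A=\{X^{(t)}\in B\}$.
\end{proof}

\section{Information bounds for sums of three random vectors}\label{sec:three}

In this section $C$ denotes universal constants. In particular, they do not depend on $d$.

\begin{theorem}\label{thm:three}
Let $X_1,X_2,X_3$ be independent, centered and isotropic, and suppose that each has a score. They need not have the same law. Then
\[
\Js\Big(\frac{X_1+X_2+X_3}{\sqrt3}\Big)\le C\sum_iD(X_i^{(1/2)})+C\Big(\sum_iH^2(X_i)\Big)\Big(\sum_i\Js(X_i)\Big).
\]
\end{theorem}
\begin{proof}
Let $\varepsilon=\sum_iH^2(X_i)$ and $A=\sum_i\Js(X_i)$. We may assume $\varepsilon>0$, and we have $\varepsilon\le\min(6,A)$. The relative score of the normalised sum $W$ is $3^{-1/2}\sum_iE[r_{X_i}(X_i)\,|\,W]$, so it suffices to bound one of these terms. Use the notation of Section \ref{sec:rep} with $X=X_1$, $Y=(X_2+X_3)/\sqrt2$ and $t=1/3$. Then $H^2(Y)\le\varepsilon$ and $\Js(Y)\le A$. Put $\delta=D(X^{(1/2)})$. Lemma \ref{lem:smooth} gives $\Js(X^{(1/3)})\le4\delta$.

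Let $B=\{h<q/16\}$. Outside $B$, Lemma \ref{lem:compare} gives $|m|/\sqrt h\le4|m_0|/\sqrt q+5\mathcal E$. Therefore
\[
\int_{B^c}\frac{|m|^2}h\,d\gamma\le C(\delta+\varepsilon A).
\]

Split $B$ into $B'=B\cap\{q\le8\}$ and $B''=B\cap\{q>8\}$. On $B'$ we have $h<1/2$, so $\beta(B')\le C\varepsilon^{11/5}$ by Lemma \ref{lem:level}(b). As $\ell(u)\le Cu^{10/11}$, it follows that $\ell(\beta(B'))\le C\varepsilon^2$.

For $B''$, average the pointwise inequality $f\le2+4fg+f\one_{\{f>2\}}\one_{\{g<1/4\}}$ over $v$. On $B''$ we have $2+4h<q/2$, and so $q\le2\langle f\one_{\{f>2\}}\one_{\{g<1/4\}}\rangle$ there. Thus
\[
\beta(B'')\le2P(f(X)>2)\,\gamma(g<1/4)\le C\varepsilon^2 .
\]
Also $B''\subset\{q>2\}$, so Lemma \ref{lem:level}(a), applied to $X^{(1/3)}$, gives $\ell(\beta(B''))\le C\delta$.

Altogether, $\beta(B)\le C\varepsilon^2$ and $\ell(\beta(B))\le C(\varepsilon^2+\delta)$. Lemma \ref{lem:theta}(a) with $s=1/2$ gives $\Theta(B)\le C(\varepsilon^2+\delta)$. Proposition \ref{prop:small} now shows that $\int_B|m|^2/h\,d\gamma\le C(\delta+\varepsilon A)$.
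\end{proof}

\begin{cor}\label{cor:six}
If the $X_i$ are independent copies of a vector $X$ with a score, then
\[
\Js(W_3)\le C(1+\Js(X))\,D(X),\qquad\Js(W_6)\le C(1+\Js(X))^2\,\W^2(X).
\]
\end{cor}
\begin{proof}
The first bound follows from $D(X^{(1/2)})\le D(X)$ and $H^2\le D$.

For the second, recall that the squared Hellinger distance between $x+X$ and $z+X$ is at most $\frac14\|J(X)\|_{op}|x-z|^2$. Here $J(X)$ is the Fisher information matrix, and $\|J(X)\|_{op}\le1+\Js(X)$. Replace $X_1$ and then $X_2$ by optimally coupled Gaussian vectors. Joint convexity of the squared Hellinger distance and the triangle inequality give
\[
H^2(W_2)\le(1+\Js(X))\,\W^2(X).
\]
Moreover, $D(W_2^{(1/2)})\le\W^2(W_2)\le\W^2(X)$ and $\Js(W_2)\le\Js(X)$. Apply Theorem \ref{thm:three} to three copies of $W_2$.
\end{proof}

\section{The cost of the Gaussian perturbation}\label{sec:main}

From now on the $X_i$ are independent copies of $X$, and we assume
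\begin{equation}\label{eq:H}
X\text{ is centered, isotropic and not Gaussian, and }\Js(W_{n_0})<\infty\text{ for some }n_0. \tag{H}
\end{equation}
Constants may now depend on the law of $X$. Let $\varphi$ be its characteristic function, and define
\[
\omega(r)=\sup_{|\xi|\le r}\big|\varphi(\xi)-e^{-|\xi|^2/2}\big|,\qquad\Delta_n=n\,\omega(n^{-1/2}).
\]
Since $\omega(r)=o(r^2)$, we have $\Delta_n\to0$. We first show that $\omega$ controls all smooth test functions.

\begin{lemma}\label{lem:omega}
There are an integer $p\ge2$ and a constant $C$ with the following property. If the partial derivatives of $\psi$ of orders $0,\ldots,2p$ are continuous and bounded by $1+|x|^2$, then
\[
|E[\psi(rX)]-E[\psi(rZ)]|\le C\omega(r),\qquad0<r\le1 .
\]
Moreover, $\Delta_n>0$ for all $n$, and $\Delta_n/\Delta_{n'}$ stays bounded when $n/n'$ and $n'/n$ do.
\end{lemma}
\begin{proof}
Fix $p\ge2$. The function $(1-\cos(\xi\cdot x))^p$ is a linear combination of the $e^{il\xi\cdot x}$, $|l|\le p$. Its average over the ball $|\xi|\le1/p$ is comparable to $\min(1,|x|^{2p})$. Hence
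\begin{equation}\label{eq:trunc}
E[\min(1,|rX|^{2p})]\le C_p(\omega(r)+r^{2p}).
\end{equation}
Suppose that $\liminf_{r\to0}\omega(r)/r^{2p}=0$ for every $p$. By (\ref{eq:trunc}) and monotone convergence, $X$ has moments of all orders. The Gaussian law is determined by its moments, so those of $X$ and $Z$ first differ at some order $l$. Then $\omega(r)\ge cr^l$ for small $r$, a contradiction. We may thus fix $p$ such that $\omega(r)\ge cr^{2p}$ on $(0,1]$. In particular $\Delta_n>0$, and
\begin{equation}\label{eq:trunc2}
E[\min(1,|rX|^{2p})]+E|rZ|^{2p}\le C\omega(r).
\end{equation}

Consider the Taylor polynomials at $0$, of degree $2p-1$, of the functions $e^{i\xi\cdot x}$ with $|\xi|\le1$. They span all polynomials of degree at most $2p-1$. Indeed, a linear form which annihilates them defines a polynomial in $\xi$ vanishing on a ball. Fix a basis, with frequencies $\xi_l$. If $\psi$ is supported in $\{|x|\le2\}$, matching Taylor polynomials produces $T=\sum_lc_le^{i\xi_l\cdot x}$ with
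\[
\sum_l|c_l|\le C,\qquad|\psi-T|\le C\min(1,|x|^{2p}).
\]
For such $\psi$ the claim follows from (\ref{eq:trunc2}).

In general, take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $\{|x|\le1\}$ and supported in $\{|x|\le2\}$. The part $\chi\psi$ has been dealt with. The remainder is bounded by $2\zeta$, where $\zeta=(1-\chi)|x|^2$. We have $E[\zeta(rZ)]\le C\omega(r)$ by (\ref{eq:trunc2}). Since $E|X|^2=E|Z|^2$, the compactly supported case applied to $\chi|x|^2$ gives $E[\zeta(rX)]\le C\omega(r)$ as well.

Finally, the choice $\psi=e^{i\xi\cdot x}$ with $|\xi|\le R$ gives $\omega(Rr)\le C_R\omega(r)$. This implies the last assertion.
\end{proof}

The Fisher information can be as large as $\Delta_n$ or as small as $\Delta_n^2$, so the errors in our comparison must be $o(\Delta_n^2)$. The next result shows that the product $\Js H^2$ from Lemma \ref{lem:compare} is that small.

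\begin{prop}\label{prop:orders}
Assume (\ref{eq:H}) and fix $t\in(0,1)$. As $n\to\infty$,
\[
{\rm(i)}\ \ \Js(W_n)=O(\Delta_n),\qquad{\rm(ii)}\ \ H^2(W_n)=o(\Delta_n),\qquad{\rm(iii)}\ \ \liminf\frac{\Js(W_n^{(t)})}{\Delta_n^2}>0 .
\]
\end{prop}
\begin{proof}
(i) Let $u$ be measurable with $|u(x)|\le|x|^2$, and put $\psi(x)=E[u(\frac{\sqrt3}2x+\frac12Z)]$. The derivatives of $\psi$ up to order $2p$ are bounded by $C(1+|x|^2)$. So are those of $E[\psi(\cdot+S)]$, whenever $E|S|^2\le d$. Replace the summands of $W_n$ by Gaussian vectors one at a time. Lemma \ref{lem:omega} with $r=n^{-1/2}$ gives $|E[\psi(W_n)]-E[\psi(Z)]|\le C\Delta_n$, uniformly in $u$. So the density $q_n$ of $W_n^{(3/4)}$ satisfies $\int|x|^2|q_n-1|\,d\gamma\le C\Delta_n$. By Lemma \ref{lem:smooth}, and a coupling which leaves the common mass in place,
\[
D(W_n^{(1/2)})\le\W^2(W_n^{(3/4)})\le2\int|x|^2|q_n-1|\,d\gamma\le C\Delta_n .
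\]

Write $a_n=\Js(W_n)$. Since $a_{ln_0}\le a_{n_0}$ for all $l\ge1$, (\ref{eq:mono}) gives $a_n\le2a_{n_0}$ for $n\ge n_0$. Corollary \ref{cor:six} then gives $a_{6n}\le C\W^2(W_n)$, which tends to $0$ by the central limit theorem. Hence $a_n\to0$, again by (\ref{eq:mono}).

Now let $N$ be large and $n=\lfloor N/3\rfloor$. By (\ref{eq:mono}) and Theorem \ref{thm:three}, $a_N\le2a_{3n}\le C(\Delta_n+a_n^2)$. As $\Delta_n\le C\Delta_N$ and $a_n\to0$, we obtain, for $N$ large enough,
\[
\frac{a_N}{\Delta_N}\le C+\frac12\,\frac{a_n}{\Delta_n}.
\]
By induction, this ratio is bounded.

(ii) Let $f_n$ be the density of $W_n$ and $u_n=(\sqrt{f_n}-1)/\sqrt{\Delta_n}$. By (i) and (\ref{eq:chain}), $(u_n)$ is bounded in $W^{1,2}(\gamma)$. This space embeds compactly in $L^2(\gamma)$, as one sees from Hermite expansions. For fixed $\xi$,
\[
2\int u_ne^{i\xi\cdot x}d\gamma=\Delta_n^{-1/2}\big(\varphi(\xi/\sqrt n)^n-e^{-|\xi|^2/2}\big)-\Delta_n^{1/2}\int u_n^2e^{i\xi\cdot x}d\gamma .
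\]
The expression in brackets is at most $n\,\omega(|\xi|/\sqrt n)=O(\Delta_n)$ in modulus, so the right-hand side tends to $0$. Every limit point of $(u_n)$ in $L^2(\gamma)$ is therefore zero.

(iii) Factorising a difference of $n$th powers, we find that, uniformly in $|\xi|\le1$,
\[
\varphi(\xi/\sqrt n)^n-e^{-|\xi|^2/2}=n\big(\varphi(\xi/\sqrt n)-e^{-|\xi|^2/(2n)}\big)\big(e^{-|\xi|^2/2}+o(1)\big).
\]
The supremum of its modulus is thus at least $\Delta_n/2$ for large $n$. Consequently, the characteristic functions of $W_n^{(t)}$ and $Z$ differ by at least $c_t\Delta_n$ at some point $\xi/\sqrt t$. By (\ref{eq:chain}), they differ by at most $\Js(W_n^{(t)})^{1/2}$ everywhere.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (\ref{eq:H}). Let $1\le j<k$ be integers and $t=j/k$. Then, as $n\to\infty$,
\[
\Big(\frac1t-o(1)\Big)\Js(W_{jn}^{(t)})\le\Js(W_{kn})\le\Big(\frac1{t^2}+o(1)\Big)\Js(W_{jn}^{(t)}).
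\]
\end{theorem}
\begin{proof}
Apply Section \ref{sec:rep} with $W_{jn}$ in the role of $X$, and with $Y$ the normalised sum of the next $(k-j)n$ summands. Then $h$ and $q$ are the densities of $W_{kn}$ and $W_{jn}^{(t)}$. Write $\|\cdot\|$ for the norm of $L^2(\gamma)$. By the identity preceding (\ref{eq:mono}),
\begin{equation}\label{eq:norms}
\|m/\sqrt h\|^2=t\,\Js(W_{kn}),\qquad\|m_0/\sqrt q\|^2=t^{-1}\Js(W_{jn}^{(t)}).
\end{equation}
By Lemma \ref{lem:omega} and Proposition \ref{prop:orders}, any normalised block whose length is of order $n$ has $\Js=O(\Delta_n)$ and $H^2=o(\Delta_n)$. Furthermore,
\begin{equation}\label{eq:err}
\|\mathcal E\|=o(\Delta_n),\qquad\|m_0/\sqrt q\|\ge c\Delta_n\quad\text{for large }n.
\end{equation}
Fix $\eta\in(0,1/4)$. Constants may depend on $\eta$, $j$ and $k$.

\emph{Upper bound.} Let $B=\{h<(1-2\eta)q\}$ and $G=\{g<1-\eta\}$. Split $Y$ into three blocks of nearly equal length. Lemma \ref{lem:level}(b) gives $\gamma(G)=O(\Delta_n^{11/5})$. Since $g\ge1-\eta-\one_G$, we have $\eta q\le\langle f\one_G(y)\rangle$ on $B$. Using $|w|^2\le|x|^2+|y|^2$ and (\ref{eq:event}), we get
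\[
\int_B(1+|w|^2)q\,d\gamma\le\eta^{-1}E\big[(1+d+|Z|^2)\one_G(Z)\big]\le C\ell(\gamma(G))=O(\Delta_n^{21/10}).
\]
By Lemma \ref{lem:theta}(b), both $\ell(\beta(B))$ and $\Theta(B)$ are $o(\Delta_n^2)$. Take $\varepsilon=H^2(Y)+\Delta_n^{21/20}$ in Proposition \ref{prop:small}. Then $\varepsilon$ and $\beta(B)/\varepsilon$ are $o(\Delta_n)$, so that $\int_B|m|^2/h\,d\gamma=o(\Delta_n^2)$. Outside $B$ we use Lemma \ref{lem:compare}. This yields
\begin{equation}\label{eq:up}
\|m/\sqrt h\|\le(1-2\eta)^{-1/2}\|m_0/\sqrt q\|+o(\Delta_n).
\end{equation}

\emph{Lower bound.} Split the $kn$ summands into $k$ blocks of length $n$, and let $F$ be the density of $W_n$. On $((\R^d)^k,\gamma^{\otimes k})$ put $F_i=F(x_i)$, and let $E_w$ denote conditional expectation given $k^{-1/2}\sum_ix_i=w$. Then $h=E_w[\prod_iF_i]$. Also $q=E_w[\prod_{i\in S}F_i]$ for every set $S$ of $j$ indices. Hence $q=E_w[M]$, where $M$ is the average of these $\binom kj$ products.

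Call $i$ \emph{exceptional} if $|F_i-1|>\eta$. Suppose that no index other than $i$ is exceptional. Then $\prod_lF_l\le(1+\eta)^kF_i$. Since a proportion $t$ of the sets $S$ contain $i$, we also have $M\ge t(1-\eta)^kF_i$. With $\Lambda=((1+\eta)/(1-\eta))^k$, it follows that
\[
h\le\frac\Lambda t\,q+R,\qquad R=E_w\Big[\prod_iF_i\cdot\one_{\{\text{at least two indices are exceptional}\}}\Big].
\]
Now let $B=\{h>(\Lambda/t+\eta)q\}$, so that $\eta q\le R$ on $B$. Put
\[
\pi=\int_{\{|F-1|>\eta\}}F\,d\gamma,\qquad\pi'=\int_{\{|F-1|>\eta\}}|x|^2F\,d\gamma .
\]
Lemma \ref{lem:level}(a) gives $\pi=o(\Delta_n)$ and $\ell(\pi)=O(\Delta_n)$. Together with (\ref{eq:unc}), it also gives
\[
\pi'\le C\int|x|^2(\sqrt F-1)^2d\gamma\le C\big(H^2(W_n)+\Js(W_n)\big)=O(\Delta_n).
\]
Take a union bound over pairs of indices, and use $|w|^2\le\sum_i|x_i|^2$. We obtain $\beta(B)\le C\pi^2$, and then
\[
\ell(\beta(B))\le C\pi\ell(\pi)=o(\Delta_n^2),\qquad\int_B|w|^2q\,d\gamma\le C\pi(\pi+\pi')=o(\Delta_n^2).
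\]
By Lemma \ref{lem:theta}(b) and (\ref{eq:small0}), $\int_B|m_0|^2/q\,d\gamma=o(\Delta_n^2)$. Outside $B$ we use Lemma \ref{lem:compare} once more, and get
\begin{equation}\label{eq:low}
\|m_0/\sqrt q\|\le(\Lambda/t+\eta)^{1/2}\|m/\sqrt h\|+o(\Delta_n).
\end{equation}

By (\ref{eq:err}), the error terms in (\ref{eq:up}) and (\ref{eq:low}) are $o(\|m_0/\sqrt q\|)$. Insert (\ref{eq:norms}), let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\section{Connection with MMSE, entropy and transport}\label{sec:mmse}

Consider the estimation of $W_n$ from $W_n^{(1/2)}$. The best linear estimator has mean square error $d/2$. It exceeds the minimum mean square error (MMSE) by
\[
G_n=d/2-E\big|W_n-E[W_n\,|\,W_n^{(1/2)}]\big|^2 .
\]
The formula of Guo, Shamai and Verd\'u \cite{GSV}, in the form given in \cite[Section IV]{NPS}, reads $\Js(W_n^{(1/2)})=2G_n$. Under (\ref{eq:H}), Theorem \ref{thm:main} therefore says that
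\begin{equation}\label{eq:mmse}
(4-o(1))\,G_n\le\Js(W_{2n})\le(8+o(1))\,G_n .
\end{equation}
Thus a single Gaussian channel, at a fixed signal-to-noise ratio, determines the standardised Fisher information of the unperturbed sum asymptotically within a factor $2$.

\begin{cor}[Reverse logarithmic Sobolev and Talagrand inequalities]\label{cor:rev}
Assume (\ref{eq:H}). For every real $\alpha>1$,
\[
\limsup_{n\to\infty}\frac{\Js(W_{\lceil\alpha n\rceil})}{D(W_n)}\le\frac{2\alpha^2}{\alpha-1},\qquad
\limsup_{n\to\infty}\frac{\Js(W_{\lceil\alpha n\rceil})}{\W^2(W_n)}\le\frac{\alpha^2}{(\sqrt\alpha-1)^2}.
\]
\end{cor}
\begin{proof}
Take $t=j/k\in(1/\alpha,1)$ and $n'=\lceil n/j\rceil$. For large $n$ we have $\lceil\alpha n\rceil\ge kn'$. Apply (\ref{eq:mono}), then Theorem \ref{thm:main}, and then (\ref{eq:mono}) for sums of copies of $X^{(t)}$. This gives
\[
\Js(W_{\lceil\alpha n\rceil})\le(\alpha t+o(1))\Js(W_{kn'})\le(\alpha/t+o(1))\Js(W_{jn'}^{(t)})\le(\alpha/t+o(1))\Js(W_n^{(t)}).
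\]
Use Lemma \ref{lem:smooth} and let $t$ decrease to $1/\alpha$.
\end{proof}

\begin{cor}[Equality of rates]\label{cor:rates}
Assume (\ref{eq:H}). Let $b_n>0$ be non-increasing, with $\sup_nb_n/b_{2n}<\infty$. If one of the four sequences
\[
\Js(W_n),\qquad D(W_n),\qquad\W^2(W_n),\qquad G_n
\]
is $O(b_n)$, then so are the other three. The same holds for $o(b_n)$, and for being eventually bounded below by a positive multiple of $b_n$.
\end{cor}
\begin{proof}
By Lemma \ref{lem:smooth} and (\ref{eq:chain}), $G_n\le3\W^2(W_n)\le6D(W_n)\le3\Js(W_n)$. By (\ref{eq:mmse}) and (\ref{eq:mono}), $\Js(W_n)\le9G_{\lfloor n/2\rfloor}$ for large $n$.
\end{proof}

This covers all the rates $n^{-a}(\log n)^b$ with $a>0$. Under (\ref{eq:H}), any upper or lower bound of such an order, proved for one of the four quantities by any method, holds for all of them.

\section{Sharpness}\label{sec:sharp}

All examples are one-dimensional. We use Gaussian scale mixtures $X=\sqrt S\,Z$, with $S\ge1/2$ independent of $Z$ and $E[S]=1$. For these, $W_n$ has the law of $\bar S_n^{1/2}Z$, where $\bar S_n$ is the mean of $n$ independent copies of $S$. By convexity of Fisher information, $\Js(W_n)\le E[1/\bar S_n]-1\le1$.

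\begin{prop}\label{prop:sharp}
There is a law satisfying (\ref{eq:H}) for which $\Js(W_{kn})/\Js(W_{jn}^{(t)})\to1/t^2$ for all $t=j/k\in(0,1)$. There is another for which the limit is $1/t$.
\end{prop}
\begin{proof}
Suppose that $X$ has a score, $E[X^4]<\infty$ and $E[X^3]\ne0$. By \cite[(1.5)]{BCG}, $\Js(W_n)\sim E[X^3]^2/(2n)$. The same result applies to $X^{(t)}$, whose third moment is $t^{3/2}E[X^3]$. The ratio thus tends to $j/(kt^3)=1/t^2$.

Next take a scale mixture with $E[(S-x)_+]\sim c/\log x$ as $x\to\infty$, for some $c>0$. Truncate the copies of $S$ at $n/\log^2n$. Their average $\bar S'\le\bar S_n$ has mean $\mu=1-(c+o(1))/\log n$ and variance at most $1/\log^2n$. From the identity
\[
\frac1s=\frac1\mu-\frac{s-\mu}{\mu^2}+\frac{(s-\mu)^2}{\mu^2s}
\]
we get $\Js(W_n)\le E[1/\bar S']-1\le(c+o(1))/\log n$.

For a lower bound on the perturbed sum, let $R=\log n$ and $\psi(x)=(|x|-R)_+$. For each $z$, the function $s\mapsto\psi(\sqrt s\,z)^2=s(|z|-R/\sqrt s)_+^2$ is non-decreasing and superadditive. Since $W_n^{(t)}$ has the law of $(1-t+t\bar S_n)^{1/2}Z$,
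\[
E[\psi(W_n^{(t)})^2]\ge n\,E\big[\psi(\sqrt{tS/n}\,Z)^2\big]\ge t\,E[S\one_{\{S>nR^4\}}]\ E\big[(|Z|-(R\sqrt t)^{-1})_+^2\big]\ge\frac{tc-o(1)}{\log n}.
\]
The function $\psi$ is $1$-Lipschitz and $E[\psi(Z)^2]=o(1/\log n)$. Hence $\Js(W_n^{(t)})\ge\W^2(W_n^{(t)})\ge(tc-o(1))/\log n$. The upper limit of the ratio is thus at most $1/t$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

Our last result shows that one cannot keep the sample size fixed.

\begin{prop}\label{prop:counter}
There is a law satisfying (\ref{eq:H}) for which $\limsup_n\Js(W_n)/D(W_n)=\infty$. For this law, $\Js(W_n)/\W^2(W_n)$ is unbounded, and so is $\Js(W_n)/\Js(W_n^{(t)})$ for every $t\in(0,1)$.
\end{prop}
\begin{proof}
The second sentence follows from the first, by (\ref{eq:chain}) and Lemma \ref{lem:smooth}.

For $0<a<1/2$ and $0<b<1$, let $U=1+b(N-a)$, where $N$ is Poisson with mean $a$. Put $Y=\sqrt U\,Z$. Let $g_s$ be the density of $\sqrt sZ$, and let $L=g_{1+b}-1-\frac b2(x^2-1)$. In terms of Hermite polynomials, $L=\sum_{i\ge2}(b/2)^i{\rm He}_{2i}/i!$. Hence
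\[
\int L^2d\gamma\le(1-b^2)^{-1/2},\qquad\int(L')^2d\gamma=b^2(1-b^2)^{-3/2}-b^2 .
\]
Fix $b$ and let $a\to0$. The density of $Y$ is $1+aL+O(a^2)$ in $C^1$ on compact sets. By Fatou's lemma, $\liminf\Js(Y)/a^2\ge\int(L')^2d\gamma$.

Given $N\le1$, the density of $Y$ is $(g_{1-ab}+ag_{1+b-ab})/(1+a)$. Because $b<1$, this equals $1+aL+o(a)$ in $L^2(\gamma)$. Given $N=i\ge2$, the relative entropy of $Y$ is at most $i$, and $E[N\one_{\{N\ge2\}}]\le a^2$. Relative entropy is convex and is bounded by the $\chi^2$ distance. Therefore $\limsup D(Y)/a^2\le1+\int L^2d\gamma$. Taking $b$ close to $1$, we see that $\Js(Y)/D(Y)$ can be made arbitrarily large with $a$ arbitrarily small.

Now consider all mixtures $\sqrt U\,Z$ with $U\ge1/2$ and $E[U]=1$. Under $L^1$ convergence of $U$, the functional $\Js$ is lower semicontinuous \cite[Proposition 3.1]{BCG}. The functional $D$ is continuous, since the Lebesgue densities converge pointwise, are uniformly bounded and have variance $1$.

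We can therefore choose $a_l,b_l,\delta_l$ and integers $n_l$ inductively, for $l\ge1$, as follows. First choose $a_l\le2^{-l-2}\min(1,\delta_1,\ldots,\delta_{l-1})$ and $b_l$ so that the corresponding mixture $\sqrt{U_l}\,Z$ has $\Js>lD$. Next choose $\delta_l>0$ so that this inequality persists for all mixtures with $E|U-U_l|\le\delta_l$. Finally choose $n_l>n_{l-1}$ with $(\sum_{i<l}n_i/n_l)^{1/2}\le\delta_l/2$.

Let the $\xi_l$ be independent Poisson variables with means $a_l/n_l$, and put
\[
S=1+\sum_lb_l(n_l\xi_l-a_l).
\]
Then $S\ge1/2$ and $E[S]=1$. In $\bar S_{n_l}$, the constant and the $l$th term together have the law of $U_l$. We bound the earlier terms in $L^2$ and the later ones in $L^1$, which gives
\[
E|\bar S_{n_l}-U_l|\le\Big(\sum_{i<l}n_i/n_l\Big)^{1/2}+2\sum_{i>l}a_i\le\delta_l .
\]
Hence $X=\sqrt S\,Z$ satisfies $\Js(W_{n_l})>lD(W_{n_l})$ for every $l$.
\end{proof}

\end{document}
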